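# Varying-coefficient additive models with smooth covariate histories: polynomial minimax rates from nonsmooth component functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying-coefficient additive model is extended so that a sparsely recorded response depends on the history of each covariate, through an unknown lag function and an unknown component function. For very smooth covariates, the lag function of a linear history model cannot be estimated at any polynomial rate. The multiplicative nonlinear model is shown to behave differently. Suppose that the histories are observed, have smooth two-point densities and turning points, and satisfy a no-concurvity condition. Suppose also that the component functions are affine outside an interval and have finite exact regularity $s>1/2$. Then coefficient functions of smoothness $q>1/2$, component functions, and lag functions of smoothness $r$ are estimable at the rates $n^{-q/(2q+1)}$, $n^{-s/(2s+2)}$ and $n^{-r/(2r+2s+2)}$. With Gaussian measurement errors, each rate is minimax even when all other functions are known. The exponents do not depend on the eigenvalues of the covariance operator, which may have rank two. The estimators require no non-convex optimization.

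*Keywords:* Functional data analysis; Historical model; Inverse problem; Minimax rate; Radon transform; Varying-coefficient additive model

## 1. Introduction

A longitudinal response often reflects past values of its covariates as well as current ones. The varying-coefficient additive model (VCAM) of Zhang and Wang (2015) is concurrent, and so are its extensions to longitudinal covariates by Zhang et al. (2020) and Hu et al. (2020). Its regression function is $\beta_0(t)+\sum_k\beta_k(t)\phi_k(Z_k(t))$. Zhang et al. (2020) left the inclusion of covariate histories open, and named the inversion of a compact covariance operator as the likely obstacle. We show that the multiplicative form of the VCAM can remove this obstacle.

Let $\mathbf Z=(Z_1,\dots,Z_d)$ be the covariate process. For $t\in[0,1]$ we consider

$$
m(t,\mathbf Z)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\int_0^1\gamma_k(u)\,\phi_k(Z_k(t-u))\,du .\tag{1}
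$$

The coefficient functions $\beta_k$, lag functions $\gamma_k$ and component functions $\phi_k$ are unknown, and are normalized by

$$
\int_0^1\beta_k=\int_0^1\gamma_k=1,\qquad\int_0^1\phi_k=0\qquad(k=1,\dots,d).\tag{2}
$$

The concurrent VCAM corresponds to a point mass at lag zero.

When the $\phi_k$ are linear, (1) is the history index model of Şentürk and Müller (2010). For other linear history models, see Malfait and Ramsay (2003) and Kneip et al. (2026). Slope estimation in functional linear models is governed by the eigenvalues of the covariance operator. Polynomial decay gives polynomial rates (Hall and Horowitz, 2007), exponential decay gives logarithmic rates (Cardot and Johannes, 2010), and finite rank destroys identifiability.

Replacing $\gamma_k(u)\phi_k(z)$ by a general surface leads to continuously additive and distributed lag nonlinear models (Müller et al., 2013; McLean et al., 2014; Gasparrini, 2014). For the former, Wang and Ruppert (2015) obtained optimal prediction rates in terms of an assumed eigenvalue decay. We know of no minimax rates for the individual functions in (1).

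We treat infinitely smooth covariates, the least favorable case for the linear model. We assume that their two-point densities are smooth, that their paths can turn at every relevant time and level, and that there is no concurvity. Stationary Gaussian processes with squared exponential covariance are covered, and so are straight lines with normal intercept and slope. Each $\phi_k$ is taken to be affine outside $[0,1]$. The findings are as follows.

1. Suppose that the histories are observed, that $\beta_k$ and $\gamma_k$ have smoothness $q_k>1/2$ and $r_k>0$, and that $\phi_k$ has finite exact regularity $s_k>1/2$. The minimax $L^2$ rates under Gaussian measurement errors are
$$
n^{-q_k/(2q_k+1)}\ \text{ for }\beta_k,\qquad n^{-s_k/(2s_k+2)}\ \text{ for }\phi_k,\qquad n^{-r_k/(2r_k+2s_k+2)}\ \text{ for }\gamma_k .\tag{3}
$$
No exponent involves the covariance spectrum. None improves if the other functions and the covariate law are known.
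2. If $\phi_k$ is infinitely differentiable, no polynomial rate is possible for $\gamma_k$. None is possible for an unstructured surface either. Thus (1) is mildly ill-posed under the conditions above, although it lies between two severely ill-posed models.
3. Under uniform sampling times, and with $r_k>1/2$, a polynomial rate for $\gamma_k$ survives when each covariate path is measured only twice, without error.

Straight lines show the mechanism. If $Z(v)=U+Vv$, a linear model reveals only $\int\gamma$ and $\int u\gamma(u)\,du$. A Fourier component $e^{\mathrm i\xi z}$ of $\phi$, however, contributes

$$
e^{\mathrm i\xi Z(t)}\int_0^1\gamma(u)e^{-\mathrm i\xi Vu}\,du .
$$

High frequencies of $\phi$ therefore expose high frequencies of $\gamma$. In general, the response integrates the surface $\gamma(u)\phi(z)$ along a random curve, as in tomography. A cone of frequencies of this surface can be recovered stably, and for a product that cone determines both factors.

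Several tools come from elsewhere. Normal operators of Radon transforms are pseudodifferential (Guillemin and Sternberg, 1977), and limited data reveal a cone of singularities (Quinto, 1993). Our compactness argument follows a pattern used by Stefanov and Uhlmann (2004). Radon transforms also arise in random coefficient regression (Hoderlein et al., 2010). Fitting a linear supermodel and then factorizing is familiar for Hammerstein systems (Bai, 1998; see also Greblicki and Pawlak, 2008), and we use marginal integration as in Linton and Nielsen (1995).

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses computation and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2. Methodology

For independent subjects $i=1,\dots,n$, we observe

$$
Y_{ij}=m(T_{ij},\mathbf Z_i)+W_i(T_{ij})+e_{ij}\qquad(j=1,\dots,n_i),
$$

together with $T_{ij}$ and the path of $\mathbf Z_i$ on $[T_{ij}-1,T_{ij}]$. Here $W_i$ is a centered subject-level process, $e_{ij}$ is measurement error, and the $n_i$ are bounded. Put $N=\sum_in_i$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.

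Let $\mathcal A$ be the space of continuous functions on $\mathbb R$ that are affine on each side of $[0,1]$ and integrate to zero over $[0,1]$. Fix $\kappa\in C_c^\infty(-\pi,\pi)$ equal to one near $[0,1]$, and define

$$
c_l(\phi)=\int\kappa(z)\phi(z)e^{-\mathrm ilz}\,dz,\qquad\theta_j(\gamma)=\int_0^1\gamma(u)e^{-\mathrm iju}\,du\qquad(j,l\in\mathbb Z).
$$

For a fixed $a>1/2$, let $\mathcal A^a\subset\mathcal A$ be the Hilbert space with squared norm $\sum_l\langle l\rangle^{2a}|c_l|^2$, and let $H^a$ denote the Sobolev space. We embed (1) in the linear model

$$
m_F(t,\mathbf Z)=F_0(t)+\sum_{k=1}^d\int_0^1F_k(t,u,Z_k(t-u))\,du,
$$

where $F$ ranges over $\mathcal F=H^a[0,1]\times(H^a[0,1]\otimes L^2[0,1]\otimes\mathcal A^a)^d$. Set

$$
A_k^F(t;j,l)=\int_0^1\!\!\int F_k(t,u,z)\kappa(z)e^{-\mathrm i(ju+lz)}\,dz\,du .
$$

At the true value $F^*$, this array equals $\beta_k(t)\theta_j(\gamma_k)c_l(\phi_k)$, with $\theta_0(\gamma_k)=1$.

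All splines below have a fixed order and equally spaced knots. The constant $b_0>0$ describes the range of covariate slopes, as specified in Assumption 2.

**Step 1 (Linear fit).** For a small $\epsilon>0$, put $\lambda=n^{\epsilon-1}$. Let $\hat F$ minimize

$$
\frac1N\sum_{i,j}\{Y_{ij}-m_F(T_{ij},\mathbf Z_i)\}^2+\lambda\|F\|_{\mathcal F}^2 .\tag{4}
$$

**Step 2 (Lag functions).** Fix $k$ and write $\hat A_{jl}=\int_0^1A_k^{\hat F}(t;j,l)\,dt$. Let $\mathcal L$ be the set of powers of two in $[n^\epsilon,n]$. For $L\in\mathcal L$, put

$$
\hat B_L^2=\sum_{L\le l<2L}|\hat A_{0l}|^2,\qquad\hat\theta_{L,j}=\hat B_L^{-2}\sum_{L\le l<2L}\hat A_{jl}\overline{\hat A_{0l}}\quad(|j|\le b_0L).\tag{5}
$$

Levels with $\hat B_L=0$ are discarded. Let $\hat\gamma_{k,L}$ minimize $\sum_{|j|\le b_0L}|\theta_j(g)-\hat\theta_{L,j}|^2$ over splines $g$ with $\lfloor c_1b_0L\rfloor$ knots. The small constant $c_1$ depends only on the spline order.

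We select $L$ in the manner of Goldenshluger and Lepski (2011). For a threshold $\tau$, put

$$
\hat e_L=\frac{\tau L}{n^{1/2}\hat B_L},\qquad D_L=\max_{L'\ge L}\big(\|\hat\gamma_{k,L}-\hat\gamma_{k,L'}\|_{L^2}-\hat e_L-\hat e_{L'}\big)_+ .
$$

Set $\hat\gamma_k=\hat\gamma_{k,\hat L}$, where $\hat L$ minimizes $D_L+\hat e_L$.

**Step 3 (Remaining functions).** Apply Steps 1 and 2 to half of the subjects. Let $\tilde\theta_{kj}$ be $\hat\theta_{L,j}$ at the level that minimizes $\hat e_L$. On the other half, let $\check F$ minimize (4) plus the penalty

$$
J(F)=\sum_{k=1}^d\ \sum_{|j|,|l|\le b_0n^\epsilon}\int_0^1\big|A_k^F(t;j,l)-\tilde\theta_{kj}A_k^F(t;0,l)\big|^2dt .
$$

Write $\check c_{kl}=\int_0^1A_k^{\check F}(t;0,l)\,dt$, and let $\Pi_K$ be the $L^2$ projection onto splines with $K$ knots. For a fixed integer $L_*$, the estimators are

$$
\hat\phi_k(z)=\frac1{2\pi}\sum_{|l|\le L_k}\check c_{kl}e^{\mathrm ilz},\qquad\hat\beta_0=\Pi_{K_0}\check F_0,\qquad\hat\beta_k=\mathrm{Re}\,\frac{\sum_{l=0}^{L_*}\overline{\check c_{kl}}\;\Pi_{K_k}A_k^{\check F}(\cdot\,;0,l)}{\sum_{l=0}^{L_*}|\check c_{kl}|^2}.
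$$

## 3. Theoretical properties

Errors are measured in $L^2[0,1]$. Define

$$
B_L(\phi)^2=\sum_{L\le l<2L}|c_l(\phi)|^2,\qquad\rho_L(\phi)^2=\sum_{l\ge L}|c_l(\phi)|^2 .
$$

The parameter space $\Theta$ consists of functions satisfying (2) and two further requirements. First, $\beta_k$ and $\gamma_k$ lie in Hölder balls of radius $C_0$ and orders $q_k>1/2$ and $r_k>0$. Second, $\phi_k\in\mathcal A$ and

$$
C_0^{-1}(1+L)^{-s_k'}\le\rho_L(\phi_k)\le C_0(1+L)^{-s_k}\qquad(L=0,1,\dots),\tag{6}
$$

where $1/2<s_k\le s_k'\le\infty$. The value $s_k'=\infty$ means that the lower bound is omitted. We take $a$ below all $q_k$ and $s_k$, and the spline order above all $q_k$ and $r_k$.

When $s_k'=s_k$, we say that $\phi_k$ has *exact regularity* $s_k$. This is a self-similarity condition of the kind used for confidence bands (Giné and Nickl, 2010). A piecewise $C^\infty$ function whose first discontinuous derivative has order $p\ge1$ has exact regularity $p+1/2$. Thus $s=3/2$ for a hinge or V-shaped effect, and $s=7/2$ for a nonlinear natural cubic spline. The estimators do not use the locations of the singularities.

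The assumptions are listed in Appendix A.1. Assumption 1 concerns sampling and moments. Assumption 2 requires a smooth part of the covariate law that has turning points. Assumption 3 excludes concurvity. Assumption 4, used only for lower bounds, requires normal measurement errors and a covariate law dominated by a smooth one.

The first result needs no lower bound in (6).

**Theorem 1** (*Lag functions*)**.** *Under Assumptions 1 and 2, fix $\epsilon\in(0,1)$. There are constants $\tau_0$ and $C$ such that the following holds for $\tau\ge\tau_0$, with probability tending to one uniformly over $\Theta$. For every $L\in\mathcal L$ with $\tau L\le n^{1/2}B_L(\phi_k)$,*

$$
\|\hat\gamma_k-\gamma_k\|_{L^2}\le C\left\{\frac{\tau L}{n^{1/2}B_L(\phi_k)}+L^{-r_k}\right\}.
$$

**Theorem 2** (*$L^2$ convergence*)**.** *Under Assumptions 1 and 2, let $\epsilon$ be a sufficiently small constant, and let $\tau$ and $L_*$ be sufficiently large constants. The following hold uniformly over $\Theta$.*

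*(a) If $s_k'=s_k$, then $\|\hat\gamma_k-\gamma_k\|_{L^2}=O_p(n^{-r_k/(2r_k+2s_k+2)})$.*

*(b) Suppose that Assumption 3 also holds and that $s_1',\dots,s_d'$ are finite. With $K_k\asymp n^{1/(2q_k+1)}$ and $L_k\asymp n^{1/(2s_k+2)}$,*

$$
\|\hat\beta_k-\beta_k\|_{L^2}=O_p(n^{-q_k/(2q_k+1)})\qquad(k=0,\dots,d),
$$

$$
\|\hat\phi_k-\phi_k\|_{L^2}=O_p(n^{-s_k/(2s_k+2)})\qquad(k=1,\dots,d).
$$

No relation among the smoothness orders of different functions is required. For the converse, call a parameter *interior* if it satisfies the conditions defining $\Theta$ with a constant smaller than $C_0$.

**Theorem 3** (*Optimality*)**.** *Under Assumptions 1 and 4, let $s_k'=s_k$ for all $k$ and fix an interior parameter. Let one of its functions, denoted by $g$, vary within $\Theta$, while the other functions and the covariate law are known. If $\delta_n$ is the rate assigned to $g$ in (3), then for some $c>0$,*

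$$
\liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_gP(\|\hat g-g\|_{L^2}\ge c\delta_n)>0 .\tag{7}
$$

The next result shows that the main hypotheses cannot simply be dropped. Call a function *severely ill-posed* at a given parameter if (7) holds with $\delta_n=n^{-\eta}$ for every $\eta>0$. Here the supremum is over perturbations of that function alone, in a Hölder ball of arbitrary order and radius.

**Theorem 4** (*Severe ill-posedness*)**.** *Under Assumptions 1 and 4, fix a parameter in $\Theta$, where $s_k'=\infty$ is allowed.*

*(a) If $\phi_k\in C^\infty$, then $\gamma_k$ is severely ill-posed.*

*(b) If the surface $\gamma_k(u)\phi_k(z)$ is not constrained to be a product, then it is severely ill-posed in $L^2([0,1]^2)$, whatever $\phi_k$ is.*

*(c) If the slopes of $Z_k$ are bounded away from zero under the law $P_1$ of Assumption 4, and $\gamma_k\in C_c^\infty(0,1)$, then $\phi_k$ is severely ill-posed.*

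Part (a) has a converse. If $\phi_k\notin C^\infty$, then $B_L(\phi_k)\ge L^{-\mu}$ for some $\mu$ and infinitely many dyadic $L$. Under Assumptions 1 and 2, Theorem 1 with small $\epsilon$ then gives a polynomial rate along a subsequence of sample sizes.

Finally, the histories need not be observed in full.

**Theorem 5** (*Sparse covariates*)**.** *Let Assumption 1 hold, and let Assumption 2 hold with $P_0$ equal to the law of $\mathbf Z$. Suppose that each subject provides one response at a uniform time in $[0,1]$, and the exact values of $\mathbf Z_i$ at two uniform times in $[-2,2]$. These times are observed and are independent of each other and of everything else. If $r_1,\dots,r_d>a$ and $s_k'=s_k$, then $\gamma_k$ can be estimated with $L^2$ error $O_p(n^{-r_k/(2r_k+2s_k+6)})$, uniformly over $\Theta$.*

We do not claim that this last exponent is optimal.

## 4. Computational issues

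Direct least squares for (1) is non-convex. By contrast, the criteria in Steps 1 and 3 are strictly convex and quadratic, so no initial values are needed. By the representer theorem, each reduces to a linear system of order at most $N$. Step 2 consists of the ratios (5) and ordinary least squares fits.

The level $\hat L$ adapts to both $r_k$ and $s_k$, within the range allowed by $a$, $\epsilon$ and the spline order. The constant $\tau_0$ depends on the unknown laws. Taking $\tau=\log n$ avoids it at the cost of a logarithmic factor in Theorem 2(a). The only other information used about the covariate law is the region of levels and slopes in Assumption 2. For the examples of Appendix A.2, every choice of $\kappa$ and $b_0$ is valid.

## 5. Discussion

In the concurrent VCAM, the product form reduces a two-dimensional smoothing problem to one-dimensional ones. With smooth histories and component functions of finite regularity, it separates polynomial rates from the absence of any polynomial rate. For example, straight-line covariates are determined by two error-free visits, and a linear model identifies only two moments of the lag function. With normal intercepts and slopes and an unknown V-shaped component function, a lag function of smoothness two is estimable at the minimax rate $n^{-2/9}$.

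The results are asymptotic, and their constants do depend on the covariate law. We have not settled whether the lower bound in (6) is needed for the rates of $\beta_k$ and $\phi_k$. Sharp rates for sparse covariates, and the effect of covariate measurement error, also remain open.

## Appendix A

### A.1. Assumptions

The process $\mathbf Z$ has continuous paths on $[-2,2]$. For a $C^1$ path, write $Z_k[v,v']=\{Z_k(v')-Z_k(v)\}/(v'-v)$ and $Z_k[v,v]=Z_k'(v)$. We call a law on $C^1$ paths *regular* if:

- $(Z_k(v),Z_k[v,v'])$ has a density $p_k(v,v';z,b)$;
- for $k\ne k'$, $(Z_k(v),Z_{k'}(v'))$ has a density $p_{kk'}(v,v';z,z')$;
- these densities are $C^\infty$ in all four arguments, and they and all their derivatives decay faster than any power of the last two arguments, uniformly in $(v,v')$.

**Assumption 1.** The $n_i$ are bounded. The $T_{ij}$ are i.i.d. with a density bounded away from zero and infinity on $[0,1]$. The $\mathbf Z_i$ are i.i.d. with law $P_Z$, and $\sup_vE|\mathbf Z(v)|^p<\infty$ for all $p$. The times, covariates, $W_i$ and $e_{ij}$ are mutually independent. For all times $t_j$ and real numbers $x_j$,
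$$E\exp\Big[\sum_jx_j\{W_i(t_j)+e_{ij}\}\Big]\le\exp\Big(C\sum_jx_j^2\Big).$$

**Assumption 2.** $P_Z\ge cP_0$ for some $c>0$ and a regular law $P_0$. Under $P_0$, $p_k(v,v;z,b)>0$ for all $k$, $v\in[-2,2]$, $z\in\operatorname{supp}\kappa$ and $|b|\le4b_0$.

**Assumption 3.** Let $t\in[0,1]$, let $\gamma_1,\dots,\gamma_d$ be as in $\Theta$, and let $\psi_k\in\mathcal A\cap C^\infty$. If $\sum_k\int_0^1\gamma_k(u)\psi_k(Z_k(t-u))\,du$ is $P_0$-almost surely constant, then all $\psi_k$ vanish.

**Assumption 4.** $P_Z\le CP_1$ for a regular law $P_1$, and the $e_{ij}$ are normal with a common positive variance.

### A.2. Sufficient conditions for Assumptions 2–4

**Proposition 1.** *(a) Let $Z_k(v)=U_k+V_kv+\tilde Z_k(v)$, where $\tilde{\mathbf Z}$ has $C^\infty$ paths and may be zero. Suppose that $(\mathbf U,\mathbf V)$ is independent of $\tilde{\mathbf Z}$ and has a positive continuous density on $\mathbb R^{2d}$. Then Assumptions 2 and 3 hold. If that density is a Schwartz function and every $C^j$ norm of $\tilde{\mathbf Z}$ has all moments, then $P_Z$ is itself regular.*

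*(b) Let $\mathbf Z$ be stationary Gaussian with $C^\infty$ covariance and a spectral density matrix that is positive definite on a set of positive measure. Then $P_Z$ is regular, and Assumptions 2 and 3 hold with $P_0=P_Z$.*

**Proof.** (a) If $f_k$ is the density of $(U_k,V_k)$, then

$$
p_k(v,v';z,b)=E f_k\big(z-\tilde Z_k(v)-v\{b-\tilde Z_k[v,v']\},\ b-\tilde Z_k[v,v']\big).
$$

Similarly, $p_{kk'}$ is an average of translates of the density of $(U_k+V_kv,U_{k'}+V_{k'}v')$. Differentiation under the expectation proves the last assertion.

In general, condition $\tilde{\mathbf Z}$ on an event of positive probability on which each $C^j$ norm is bounded by a constant depending on $j$. Replace the density of $(\mathbf U,\mathbf V)$ by a normalized positive Schwartz minorant. This gives a law $P_0$ as in Assumption 2.

For Assumption 3, fix $\tilde{\mathbf Z}$ and $\mathbf V$, and differentiate twice in $U_k$. The convolution of $\psi_k''$ with a compactly supported measure of mass one then vanishes. Hence the Fourier transform of $\psi_k''$, which is entire, vanishes near zero, and $\psi_k''=0$. Differentiating once shows that $\psi_k$ has zero slope. Since $\int_0^1\psi_k=0$, we get $\psi_k=0$.

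(b) A nonzero entire function vanishes only on a null subset of $\mathbb R$. The spectral representation therefore shows that the Gaussian pairs in the definition of regularity are nondegenerate, uniformly so by compactness. This gives regularity and positivity.

Standardize the $Z_k$, let $f$ be the spectral density matrix, and let $\psi_{kp}$ be the Hermite coefficients of $\psi_k$. The $p$th chaos component of the sum in Assumption 3 has variance proportional to

$$
\int y^*\{f(\omega_1)\circ\cdots\circ f(\omega_p)\}\,y\;d\omega_1\cdots d\omega_p .
$$

Here $\circ$ is the entrywise product, and $y_k$ is $\psi_{kp}$ times the Fourier transform of $\gamma_k$ at $\omega_1+\dots+\omega_p$. By Schur's product theorem, the matrix is positive definite on a set of positive measure. A zero variance thus forces $\psi_{kp}=0$ for all $k$ and $p\ge1$. Each $\psi_k$ is then constant, and hence zero. □

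## Appendix B. Proofs

Constants $c$, $C$ and $C_M$ may change between occurrences. They do not depend on $n$, $t$ or the parameter in $\Theta$. We write $\|\cdot\|_\nu$ for the $H^\nu$ norm on $\mathbb R$ or $\mathbb R^2$, and $(\cdot,\cdot)$ for the $L^2$ pairing. Points of the plane are $x=(v,z)$, with frequencies $\zeta=(\omega,\xi)$.

We use two facts from Hörmander (1985, Section 18.1). Let $S^\nu$ be the class of smooth symbols $\sigma(x,\zeta)$ whose derivatives of order $i$ in $\zeta$, and of any order in $x$, are $O(\langle\zeta\rangle^{\nu-i})$.

- If $\sigma\in S^\nu$, then $\mathrm{Op}(\sigma)$ preserves the Schwartz space and maps $H^\mu$ boundedly into $H^{\mu-\nu}$ for all $\mu$.
- If also $\chi\in S^0$ and $|\sigma|\ge c\langle\zeta\rangle^\nu$ on $\operatorname{supp}\chi$, there is $Q\in\mathrm{Op}(S^{-\nu})$ such that $\mathrm{Op}(\sigma)Q-\mathrm{Op}(\chi)$ is *smoothing*, meaning bounded from $H^{-M}$ to $H^M$ for all $M$.

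The second fact is the usual parametrix construction, starting from the symbol $\chi/\sigma$.

### B.1. The history transform

Choose $\vartheta\in C_c^\infty(-2,2)$ equal to one on $[-3/2,3/2]$. For $f\in L^2(\mathbb R^2)$, put

$$
\mathcal R_kf=\int\vartheta(v)\langle Z_k(v)\rangle^2f(v,Z_k(v))\,dv .
$$

Under a regular law, $E|\mathcal R_kf|^2\le C\|f\|_0^2$ by the Cauchy–Schwarz inequality. For $\mathbf f=(f_0,f_1,\dots,f_d)$ with $f_0$ a scalar, write

$$
\mathcal R\mathbf f=f_0+\sum_k\mathcal R_kf_k,\qquad\|\mathbf f\|_\nu=|f_0|+\sum_k\|f_k\|_\nu .
$$

Then $m_F(t,\mathbf Z)=\mathcal R\mathbf f$ for

$$
f_0=F_0(t),\qquad f_k(v,z)=\langle z\rangle^{-2}F_k(t,t-v,z)\,1\{0\le t-v\le1\},\tag{8}
$$

and $\|\mathbf f\|_0\le C\|F\|_{\mathcal F}$.

**Lemma 1.** *Under a regular law, the following hold.*

*(a) $E(\mathcal R_kf\,\overline{\mathcal R_kg})=(\mathrm{Op}(\sigma_k)f,g)$, where $\sigma_k\in S^{-1}$ and, for $|\xi|\ge1$,*

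$$
|\xi|\,\sigma_k(x,\zeta)=2\pi\vartheta(v)^2\langle z\rangle^4p_k(v,v;z,-\omega/\xi)+O(|\xi|^{-1}).
$$

*(b) For every $M\ge1$, with $\hat f$ the Fourier transform of $f$,*

$$
E|\mathcal R_kf|^2\le C_M\int\langle\xi\rangle^{M-1}\langle\zeta\rangle^{-M}|\hat f(\zeta)|^2\,d\zeta .\tag{9}
$$

*In particular, $\mathcal R_k$ extends continuously to $H^{-1/2}$.*

*(c) If $p_k=0$ for $|b|\le b_1$, where $b_1>0$, then (9) also holds with the weight $\langle\omega\rangle^M\langle\xi\rangle^{-M}$.*

**Proof.** Since $Z_k(v+y)=Z_k(v)+yZ_k[v,v+y]$, the operator in (a) is

$$
f\mapsto\iint\Lambda(x,y,b)f(v+y,z+yb)\,dy\,db,
$$

where $\Lambda=\vartheta(v)\vartheta(v+y)\langle z\rangle^2\langle z+yb\rangle^2p_k(v,v+y;z,b)$ is a Schwartz function on $\mathbb R^4$. Put $\tilde\Lambda(x,\eta,b)=\int e^{\mathrm iy\eta}\Lambda\,dy$. The symbol is

$$
\sigma_k=\int\tilde\Lambda(x,\omega+b\xi,b)\,db=\frac1{|\xi|}\int\tilde\Lambda\Big(x,\eta,\frac{\eta-\omega}\xi\Big)d\eta .\tag{10}
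$$

For $|\xi|\le1$, the first expression and all its derivatives decay rapidly in $\omega$. For $|\xi|\ge1$, we have $\langle\omega/\xi\rangle\le C\langle\eta\rangle\langle(\eta-\omega)/\xi\rangle$. Derivatives of the second expression of order $i$ in $\zeta$ are therefore $O(|\xi|^{-1-i}\langle\omega/\xi\rangle^{-M})$ for every $M$. These bounds persist after differentiation in $x$, with rapid decay in $x$. Thus $\sigma_k\in S^{-1}$. Replacing $(\eta-\omega)/\xi$ by $-\omega/\xi$ and using Fourier inversion gives the expansion in (a).

Let $\varpi(\zeta)$ be the weight in (9). By the bounds just proved, the Fourier transform of $\sigma_k(\cdot,\zeta)$ at $\zeta'-\zeta$ is at most $C_{M'}\varpi(\zeta)\langle\zeta'-\zeta\rangle^{-M'}$ in modulus, for every $M'$. Also $\varpi(\zeta)\le C\varpi(\zeta')\langle\zeta'-\zeta\rangle^{2M}$. Hence

$$
(\mathrm{Op}(\sigma_k)f,f)\le C\iint\langle\zeta'-\zeta\rangle^{-3}\,\varpi(\zeta)^{1/2}|\hat f(\zeta)|\;\varpi(\zeta')^{1/2}|\hat f(\zeta')|\,d\zeta\,d\zeta',
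$$

and Young's inequality gives (b).

For (c), $b_1|\xi|\le|\omega+b\xi|+|\omega|$ on the support of the first integrand in (10). The same argument then applies with the new weight. □

### B.2. Stability inequalities

In this subsection Assumption 2 holds, and $E_0$ is expectation under $P_0$. Choose $w\in C_c^\infty(-1/4,5/4)$ equal to one on $[0,1]$, and put

$$
h_{tjl}(v,z)=w(t-v)\kappa(z)\langle z\rangle^2e^{\mathrm i\{j(t-v)+lz\}} .
$$

For $\mathbf f$ as in (8), $(f_k,h_{tjl})=A_k^F(t;j,l)$. Let $\mathcal C=\{(j,l)\in\mathbb Z^2:|j|\le b_0|l|\}$. For a finitely supported array $\alpha$ on $\mathcal C$, write $h_t=\sum\alpha_{jl}h_{tjl}$ and $|\alpha|_\nu^2=\sum\langle l\rangle^{2\nu}|\alpha_{jl}|^2$.

**Lemma 2.** *For each $k$ there is $Q\in\mathrm{Op}(S^1)$ such that, for all $M\ge1$ and all $\mathbf f$ with $\|\mathbf f\|_{-1/2}<\infty$,*

$$
\big|(f_k,h_t)-E_0(\mathcal R\mathbf f\;\overline{\mathcal R_kQh_t})\big|\le C_M\|\mathbf f\|_{-M}|\alpha|_{-M}.\tag{11}
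$$

*Consequently, for all $L\ge0$,*

$$
\sum_{(j,l)\in\mathcal C,\ |l|\ge L}\langle l\rangle^{-1}|(f_k,h_{tjl})|^2\le CE_0|\mathcal R\mathbf f|^2+C_M\langle L\rangle^{-2M}\|\mathbf f\|_{-M}^2 .\tag{12}
$$

**Proof.** Choose a multiplier $\chi(\zeta)\in S^0$ that equals one on $\{|\omega|\le2b_0|\xi|,\ |\xi|\ge2\xi_0\}$ and is supported in $\{|\omega|\le3b_0|\xi|,\ |\xi|\ge\xi_0\}$. Choose a smooth $\tilde\kappa(x)$ that equals one on $[-5/4,5/4]\times\operatorname{supp}\kappa$ and is supported in a small neighborhood of that set. For large $\xi_0$, Lemma 1(a) and Assumption 2 give $|\sigma_k|\ge c\langle\zeta\rangle^{-1}$ on $\operatorname{supp}(\tilde\kappa\chi)$. Since $\tilde\kappa h_t=h_t$, there are $Q\in\mathrm{Op}(S^1)$ and a smoothing operator $\mathcal S$ with

$$
h_t=\mathrm{Op}(\sigma_k)Qh_t+\mathcal Sh_t+\tilde\kappa\,\mathrm{Op}(1-\chi)h_t .\tag{13}
$$

The Fourier transform of $h_{tjl}$ is $O(\langle\zeta-(-j,l)\rangle^{-M'})$ for every $M'$. Moreover, $\langle\zeta\rangle+\langle l\rangle\le C\langle\zeta-(-j,l)\rangle$ when $\chi(\zeta)\ne1$ and $(j,l)\in\mathcal C$. Schur's test gives

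$$
\|h_t\|_\nu\le C_\nu|\alpha|_\nu\quad(\nu\in\mathbb R),\qquad\|\mathrm{Op}(1-\chi)h_t\|_M\le C_M|\alpha|_{-M}.\tag{14}
$$

Pair (13) with $f_k$. The last two terms are bounded by the right side of (11), and the first equals $E_0(\mathcal R_kf_k\,\overline{\mathcal R_kQh_t})$. By regularity, $E_0\mathcal R_kg$ is the pairing of $g$ with a Schwartz function. For $k'\ne k$, the form $E_0(\mathcal R_{k'}f\,\overline{\mathcal R_kg})$ has a Schwartz kernel. Replacing $\mathcal R_kf_k$ by $\mathcal R\mathbf f$ therefore costs at most $C_M\|\mathbf f\|_{-M}\|Qh_t\|_{-M-1}$. This proves (11).

For (12), take $\alpha_{jl}=\langle l\rangle^{-1}(f_k,h_{tjl})$ on a finite subset of the range of summation. Then $(f_k,h_t)=|\alpha|_{1/2}^2$ and $|\alpha|_{-M}\le\langle L\rangle^{-M}|\alpha|_{1/2}$. By (9) and (14),

$$
E_0|\mathcal R_kQh_t|^2\le C\|Qh_t\|_{-1/2}^2\le C|\alpha|_{1/2}^2 .
$$

Apply the Cauchy–Schwarz inequality in (11) and divide by $|\alpha|_{1/2}$. □

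Inequality (12) is useful at high frequencies. The next lemma shows that very weak information about the lag functions controls the low frequencies as well.

**Lemma 3.** *Let Assumptions 2 and 3 hold, and let $M\ge1$. For all $F\in\mathcal F$, $t\in[0,1]$ and lag functions as in $\Theta$,*

$$
F_0(t)^2+\sum_{k,l}\langle l\rangle^{-1}|A_k^F(t;0,l)|^2\le C_M\{E_0\,m_F(t,\mathbf Z)^2+\Delta\},\tag{15}
$$

*where*

$$
\Delta=\sum_{k,j,l}\langle(j,l)\rangle^{-2M}\big|A_k^F(t;j,l)-\theta_j(\gamma_k)A_k^F(t;0,l)\big|^2 .
$$

**Proof.** The four coefficients of the affine tails of $\psi\in\mathcal A$ can be read off by test functions $\eta_1,\dots,\eta_4$ supported in $\{\kappa=1\}\setminus[0,1]$. Thus

$$
\psi=\kappa\psi+\sum_{i=1}^4(\kappa\psi,\eta_i)\,\ell_i,\tag{16}
$$

where the $\ell_i$ are fixed smooth functions and each $\langle z\rangle^{-2}\ell_i$ lies in every $H^\nu$. It also follows that $\int_0^1\psi$ is the pairing of $\psi$ with a fixed test function.

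Put $\psi_k=\int_0^1F_k(t,u,\cdot)\,du$, so that $c_l(\psi_k)=A_k^F(t;0,l)$. Let $\mathbf f$ be as in (8), and define $\mathbf g$ by $g_0=f_0$ and $g_k(v,z)=\gamma_k(t-v)\langle z\rangle^{-2}\psi_k(z)$, with $\gamma_k$ extended by zero. Periodic and Euclidean Sobolev norms are equivalent for distributions supported in a fixed compact subset of $(-\pi,\pi)^2$. Together with (16), this gives

$$
\|\mathbf f-\mathbf g\|_{-M}^2\le C_M\Delta .\tag{17}
$$

Suppose that (15) fails. Then there is a sequence of triples $(F,t,\gamma)$ along which its left side equals one and the expression in braces tends to zero. By (16), the functions $\langle z\rangle^{-2}\psi_k$ are bounded in $H^{-1/2}$ and relatively compact in $H^{-1}$. Pass to a subsequence along which they converge in $H^{-1}$, the scalars $t$ and $f_0$ converge, and the $\gamma_k$ converge uniformly. Mark the limits by $\infty$. Then $\|\mathbf g^\infty\|_{-1/2}<\infty$, and $\|\mathbf f-\mathbf g^\infty\|_{-M}\to0$ by (17).

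Let $\boldsymbol\varphi$ consist of a scalar and $d$ Schwartz functions. The functional $\mathbf f\mapsto E_0(\mathcal R\mathbf f\,\overline{\mathcal R\boldsymbol\varphi})$ is continuous for $\|\cdot\|_{-M}$, and it tends to zero along our sequence. Hence $\mathcal R\mathbf g^\infty$ is orthogonal to every $\mathcal R\boldsymbol\varphi$. Such $\boldsymbol\varphi$ are dense for $\|\cdot\|_{-1/2}$, so $\mathcal R\mathbf g^\infty=0$.

Apply (12) to $\mathbf g^\infty$, keeping only $j=0$ and using arbitrarily large exponents. The coefficients $c_l(\psi_k^\infty)$ decay faster than any power. Thus $\psi_k^\infty$ is smooth. It has affine tails and zero integral, because these properties pass to the limit. Assumption 3 gives $\psi_k^\infty=0$, and then $g_0^\infty=0$.

Therefore $\|\mathbf f\|_{-M}\to0$. By (12) with $L=0$, the left side of (15) tends to zero, which is a contradiction. □

### B.3. Penalized least squares

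**Lemma 4.** *Let Assumption 1 hold. Replace the penalty in (4) by a fixed bounded quadratic form $\mathcal P(F)\ge\lambda\|F\|_{\mathcal F}^2$, denote the minimizer by $\bar F$, and put $\|F\|_*^2=Em_F(T,\mathbf Z)^2+\mathcal P(F)$. There is an event, determined by the times and covariates and of probability tending to one, on which the following holds.*

*Let $\ell_{x,y}$ be linear functionals on $\mathcal F$, bilinear in $(x,y)\in\mathbb C^{d_1}\times\mathbb C^{d_2}$, with $|\ell_{x,y}(F)|\le|x||y|\,\|F\|_*$. With conditional probability at least $1-e^{-d_1-d_2}$,*

$$
\sup_{|x|=|y|=1}|\ell_{x,y}(\bar F-F^*)|^2\le C\left\{\frac{d_1+d_2}n+\mathcal P(F^*)\right\}.
$$

**Proof.** Since $a>1/2$, $m_F(T_{ij},\mathbf Z_i)$ is the inner product of $F$ with some $X_{ij}\in\mathcal F$, and $\|X_{ij}\|^2\le C(1+\int|\mathbf Z_i|^2)$. Put $\hat\Sigma=N^{-1}\sum X_{ij}\otimes X_{ij}$ and $\Sigma=E\hat\Sigma$. Let $\hat\Sigma'$ retain only the terms with $\|X_{ij}\|^2\le n^{\epsilon/2}$. All moments are finite, so $\|\Sigma-E\hat\Sigma'\|\le\lambda/4$ for large $n$.

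We use the Bernstein inequality of Hsu et al. (2012). If independent centered symmetric matrices $G_i$ satisfy $\|G_i\|\le b$, $\|\sum EG_i^2\|\le b$ and $\operatorname{tr}\sum EG_i^2\le bD$, then

$$
P\Big\{\lambda_{\max}\Big(\sum G_i\Big)>(2by)^{1/2}+by/3\Big\}\le\frac{Dy}{e^y-y-1}.
$$

The bound is free of the dimension, so it extends to $\mathcal F$ by finite-dimensional approximation. Apply it to the subject-level summands of $(\Sigma+\lambda)^{-1/2}(E\hat\Sigma'-\hat\Sigma')(\Sigma+\lambda)^{-1/2}$, with $b=Cn^{-\epsilon/2}$, $D=C/\lambda$ and $y=n^{\epsilon/4}$. With probability tending to one, $\hat\Sigma\succeq\hat\Sigma'\succeq3\Sigma/4-\lambda/2$. Identifying $\mathcal P$ with its operator, we obtain

$$
\hat\Sigma+\mathcal P\succeq(\Sigma+\mathcal P)/2 .
$$

Write $\varepsilon_{ij}=W_i(T_{ij})+e_{ij}$. Then

$$
\bar F-F^*=(\hat\Sigma+\mathcal P)^{-1}\Big(N^{-1}\sum X_{ij}\varepsilon_{ij}-\mathcal PF^*\Big).
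$$

A real functional with $|\ell(F)|\le\|F\|_*$ satisfies $\|(\hat\Sigma+\mathcal P)^{-1/2}\ell\|^2\le2$. Its bias is therefore at most $\{2\mathcal P(F^*)\}^{1/2}$. Its random part is $N^{-1}\sum a_{ij}\varepsilon_{ij}$ with $N^{-1}\sum a_{ij}^2\le2$, which is conditionally sub-Gaussian with variance proxy $C/n$.

Apply this to the real and imaginary parts of $\ell_{x,y}$. The supremum is at most twice the maximum over $1/4$-nets of the two spheres. These nets give at most $9^{2(d_1+d_2)}$ pairs, and a union bound finishes the proof. □

### B.4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Integrate (12) over $t$, use $P_Z\ge cP_0$ and the lower bound on the density of $T$, and take $M\ge1/\epsilon$. For $L\in\mathcal L$ and $F\in\mathcal F$,

$$
\sum_{|j|\le b_0L}\ \sum_{L\le l<2L}\Big|\int_0^1A_k^F(t;j,l)\,dt\Big|^2\le CL\{Em_F^2+\lambda\|F\|_{\mathcal F}^2\}.
$$

On this block of indices, write $\hat A=\theta\mathbf c^\top+\mathcal E$, where $\theta=(\theta_j(\gamma_k))$ and $\mathbf c=(c_l(\phi_k))$. We have $\|F^*\|_{\mathcal F}\le C$ and $\lambda\le L/n$. Lemma 4 and a union bound show that, with probability tending to one,

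$$
\|\mathcal E\|_{\rm op}\le C_1Ln^{-1/2}\qquad\text{for all }L\in\mathcal L .
$$

Let $\hat{\mathbf c}^\top$ and $\mathcal E_0$ be the rows of $\hat A$ and $\mathcal E$ with $j=0$. Since $\theta_0=1$, we have $\hat A=\theta\hat{\mathbf c}^\top+\mathcal E-\theta\mathcal E_0$. Therefore (5) gives

$$
|\hat\theta_L-\theta|\le(1+|\theta|)\,\|\mathcal E\|_{\rm op}/\hat B_L,\qquad|\hat B_L-B_L(\phi_k)|\le\|\mathcal E\|_{\rm op},\tag{18}
$$

and $|\theta|\le C$ by Parseval's identity.

Let $g$ be a spline with $K$ knots, extended by zero. Polynomial inverse inequalities give $\|g(\cdot+h)-g\|_0^2\le CKh\|g\|_0^2$ for $0<h\le1/K$. Averaging over $0<h<2/(b_0L)$ yields

$$
\sum_{|j|>b_0L}|\theta_j(g)|^2\le\frac{CK}{b_0L}\|g\|_0^2 .
$$

For small $c_1$, Parseval's identity then shows that $\sum_{|j|\le b_0L}|\theta_j(g)|^2\ge\|g\|_0^2$ on the spline space of Step 2. Compare $\hat\gamma_{k,L}$ with a spline within $CL^{-r_k}$ of $\gamma_k$. For large $\tau_0$,

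$$
\|\hat\gamma_{k,L}-\gamma_k\|_{L^2}\le C|\hat\theta_L-\theta|+CL^{-r_k}\le\hat e_L+CL^{-r_k}.\tag{19}
$$

It follows that $D_L\le2CL^{-r_k}$, and by definition $D_{\hat L}+\hat e_{\hat L}\le D_L+\hat e_L$. If $\hat L\ge L$, apply (19) at $\hat L$. If $\hat L<L$, apply (19) at $L$ and use $\|\hat\gamma_{k,\hat L}-\hat\gamma_{k,L}\|_{L^2}\le D_{\hat L}+\hat e_{\hat L}+\hat e_L$. In both cases,

$$
\|\hat\gamma_k-\gamma_k\|_{L^2}\le3\hat e_L+3CL^{-r_k}.
$$

Finally, if $\tau\ge2C_1$ and $\tau L\le n^{1/2}B_L(\phi_k)$, then $\hat B_L\ge B_L(\phi_k)/2$ by (18). □

**Proof of Theorem 2.** Let $L$ be dyadic and $s_k'<\infty$. By (6), $\rho_{L'}(\phi_k)\le\rho_L(\phi_k)/2$ for some dyadic $L'\le CL^{s_k'/s_k}$. Hence some dyadic $L''\in[L,L')$ satisfies

$$
B_{L''}(\phi_k)^2\ge cL^{-2s_k'}/\log_2(L'/L).\tag{20}
$$

(a) Here $L'/L$ is bounded. Take $L\asymp n^{1/(2r_k+2s_k+2)}$ and apply Theorem 1 at $L''$. This level lies in $\mathcal L$ when $\epsilon$ is small, and $n^{1/2}B_{L''}/L''\to\infty$.

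(b) Apply (20) with $L$ the smallest element of $\mathcal L$. By (18), with probability tending to one the first half of the sample gives

$$
\sum_{k}\sum_{|j|\le b_0n^\epsilon}|\tilde\theta_{kj}-\theta_j(\gamma_k)|^2\le n^{-1+C_2\epsilon},\tag{21}
$$

where $C_2\ge1$ depends only on the $s_k$ and $s_k'$. Condition on such a half sample and put $\mathcal P(F)=\lambda\|F\|_{\mathcal F}^2+J(F)$. Then $\mathcal P(F^*)\le Cn^{-1+C_2\epsilon}$.

Let $\mathcal I(F)$ be the integral over $t$ of the left side of (15), and take $M\ge1/\epsilon$. Split the sum defining $\Delta$ according to whether $\max(|j|,|l|)\le b_0n^\epsilon$. By (21),

$$
\int_0^1\Delta\,dt\le2J(F)+2n^{-1+C_2\epsilon}\,\mathcal I(F)+C\lambda\|F\|_{\mathcal F}^2 .
$$

For large $n$, the middle term is absorbed into the left side of (15). Thus

$$
\mathcal I(F)\le C\|F\|_*^2\qquad(F\in\mathcal F).\tag{22}
$$

Choose $\epsilon$ so small that $n^{C_2\epsilon}$ is of smaller order than every $K_k$ and $L_k$. By (22), the vector $(\int_0^1A_k^F(t;0,l)\,dt)_{|l|\le L_k}$ has squared norm at most $CL_k\|F\|_*^2$. Lemma 4 with $d_2=1$ gives

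$$
\|\hat\phi_k-\phi_k\|_{L^2}^2=O_p(L_k^2/n+L_k^{-2s_k}).
$$

In the same way, apply Lemma 4 to the coordinates of $\Pi_{K_0}F_0$, and of $\Pi_{K_k}A_k^F(\cdot\,;0,l)$ for $0\le l\le L_*$, in orthonormal spline bases. This shows that $\beta_0$ and the functions $\beta_kc_l(\phi_k)$ are estimated with squared errors $O_p(K_k/n+K_k^{-2q_k})$. Splines contain the constants, so integration gives the same bound for $|\check c_{kl}-c_l(\phi_k)|^2$. For large $L_*$, (6) bounds $\sum_{l=0}^{L_*}|c_l(\phi_k)|^2$ away from zero. The ratio defining $\hat\beta_k$ therefore has the same order of error. The stated choices of $K_k$ and $L_k$ complete the proof. □

### B.5. Proofs of Theorems 3 and 4

We first give a common reduction. Suppose that perturbations are indexed by $g\in C_c^\infty(0,1)$, and that the resulting change $m_g$ in the regression function satisfies

$$
Em_g^2\le C\|g\|_{-\nu}^2\tag{23}
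$$

for some $\nu\ge0$. We claim that, for any $\mu>0$, (7) holds with $\delta_n=n^{-\mu/(2\mu+2\nu+1)}$ over perturbations with zero integral and arbitrarily small Hölder and Sobolev norms of order $\mu$.

Let $\eta\ne0$ be the $p$th derivative of a function in $C_c^\infty(0,1)$, where $p>\nu$ is an integer. For $x\in\{0,1\}^K$, put

$$
g_x(u)=\delta K^{-\mu}\sum_{i=0}^{K-1}x_i\,\eta(Ku-i).
$$

Then $\int g_x=0$, and the Hölder norm of $g_x$ of order $\mu$ is at most $C\delta$. Scaling at integer orders and interpolation give $\|g_x\|_{\nu'}\le C_{\nu'}\delta K^{\nu'-\mu}$ for $\nu'\ge-p$.

The Varshamov–Gilbert lemma provides at least $2^{K/8}$ such functions, including zero, at mutual $L^2$ distances at least $c\delta K^{-\mu}$. Reveal the processes $W_i$, which can only help the estimator, and take $K=\lceil n^{1/(2\mu+2\nu+1)}\rceil$. By normality and (23), the Kullback–Leibler divergences from the unperturbed law are at most $Cn\delta^2K^{-2\mu-2\nu}\le C\delta^2K$. For small $\delta$, this is less than one tenth of the logarithm of the number of alternatives. Theorem 2.5 of Tsybakov (2009) proves the claim.

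It remains to verify (23). By Assumption 4, we may take expectations over $\mathbf Z$ under $P_1$.

**Proof of Theorem 3.** For $\beta_k$, (23) holds with $\nu=0$ by Assumption 1. Take $\mu=q_k$.

For $\phi_k$, (9) with $M=1$ and $\langle\zeta\rangle\ge\langle\xi\rangle$ gives (23) with $\nu=1/2$. Take $\mu=s_k$. Since $\rho_L(g_x)\le C\delta(1+L)^{-s_k}$ and the parameter is interior, both inequalities in (6) persist for small $\delta$.

For $\gamma_k$, put $\varphi=\langle z\rangle^{-2}\phi_k$. The upper bound in (6) says that $\kappa\phi_k$ belongs to the Besov space $B^{s_k}_{2,\infty}$. By (16), so does $\varphi$. Thus $\int_{|\xi|\ge L}|\hat\varphi|^2\le C\langle L\rangle^{-2s_k}$. With $M=2s_k+2$, a dyadic decomposition gives

$$
\int\frac{\langle\xi\rangle^{M-1}}{\langle\zeta\rangle^{M}}|\hat\varphi(\xi)|^2d\xi\le C\langle\omega\rangle^{-M}\sum_{1\le2^i\le\langle\omega\rangle}2^i+C\langle\omega\rangle^{-1-2s_k}\le C\langle\omega\rangle^{-2s_k-1}.
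$$

By (9), inequality (23) holds with $\nu=s_k+1/2$. Take $\mu=r_k$. □

**Proof of Theorem 4.** (a) If $\phi_k\in C^\infty$, the last calculation applies with any exponent in place of $s_k$. Hence (23) holds for every $\nu$, and $\mu/(2\mu+2\nu+1)$ can be made arbitrarily small.

(b) Perturb the surface by $g(u)\psi(z)$, for a fixed nonzero $\psi\in C_c^\infty(0,1)$ with zero integral, and argue as in (a).

(c) Lemma 1(c) gives $Em_g^2\le C_M\|\gamma_k\|_{M/2}^2\|g\|_{-M/2}^2$ for every $M$. Again (23) holds for every $\nu$. □

### B.6. Proof of Theorem 5

Replace the factor $L^2[0,1]$ in $\mathcal F$ by $H^a[0,1]$. Point evaluations are then continuous, and $\|F^*\|_{\mathcal F}\le C$ because all $r_k>a$. Denote the covariate times by $S_i$ and $S_i'$, and set

$$
\tilde m_i(F)=F_0(T_i)+4\sum_{k'}F_{k'}(T_i,T_i-S_i',Z_{ik'}(S_i'))\,1\{0\le T_i-S_i'\le1\}.
$$

The space $\mathcal G=H^2([0,1]\times\mathbb R^2)$ embeds in the bounded continuous functions. For $g\in\mathcal G$, put

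$$
\Psi_n(F;g)=\frac4n\sum_i\{Y_i-\tilde m_i(F)\}\,\vartheta(S_i)\langle Z_{ik}(S_i)\rangle^2g(T_i,S_i,Z_{ik}(S_i)).
$$

By independence of the times, its expectation is

$$
\Psi(F;g)=\int_0^1E\{m_{F^*-F}(t,\mathbf Z)\,\mathcal R_kg(t,\cdot)\}\,dt .
$$

The form $\Psi_n$ is an average of independent elements of the Hilbert space $(\mathbb R\times\mathcal F)\otimes\mathcal G$ with bounded second moments. Hence, simultaneously for all $F$ and $g$,

$$
|\Psi_n(F;g)-\Psi(F;g)|\le O_p(n^{-1/2})(1+\|F\|_{\mathcal F})\|g\|_{\mathcal G}.
$$

Let $\hat F$ minimize $\|\Psi_n(F;\cdot)\|_{\mathcal G^*}^2+n^{-1}\|F\|_{\mathcal F}^2$. This criterion is $O_p(n^{-1})$ at $F^*$. Therefore $\|\hat F\|_{\mathcal F}=O_p(1)$ and $\|\Psi(\hat F;\cdot)\|_{\mathcal G^*}=O_p(n^{-1/2})$.

Let $\alpha$ be a unit array on the block $|j|\le b_0L$, $L\le l<2L$. The argument for (14), applied also to the first two $t$-derivatives of $h_t$, shows that $(t,x)\mapsto Qh_t(x)$ has $\mathcal G$-norm at most $CL^3$. Integrate (11) over $t$ and take the supremum over $\alpha$. In the notation of Appendix B.4,

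$$
\|\mathcal E\|_{\rm op}=O_p(L^3n^{-1/2}+L^{-M})\qquad\text{for every }M .
$$

By (20), one of a fixed number of consecutive dyadic levels of order $n^{1/(2r_k+2s_k+6)}$ has $B_L(\phi_k)\ge cL^{-s_k}$. Among these levels, choose the one with the largest $\hat B_L$. By (18) and the first inequality in (19),

$$
\|\hat\gamma_{k,L}-\gamma_k\|_{L^2}=O_p(L^{s_k+3}n^{-1/2}+L^{-r_k})=O_p(n^{-r_k/(2r_k+2s_k+6)}).\qquad\square
$$

## References

Bai, E.-W., 1998. An optimal two-stage identification algorithm for Hammerstein–Wiener nonlinear systems. Automatica 34, 333–338.

Cardot, H., Johannes, J., 2010. Thresholding projection estimators in functional linear models. J. Multivariate Anal. 101, 395–408.

Gasparrini, A., 2014. Modeling exposure–lag–response associations with distributed lag non-linear models. Stat. Med. 33, 881–899.

Giné, E., Nickl, R., 2010. Confidence bands in density estimation. Ann. Statist. 38, 1122–1170.

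Goldenshluger, A., Lepski, O., 2011. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist. 39, 1608–1632.

Greblicki, W., Pawlak, M., 2008. Nonparametric System Identification. Cambridge University Press.

Guillemin, V., Sternberg, S., 1977. Geometric Asymptotics. American Mathematical Society.

Hall, P., Horowitz, J.L., 2007. Methodology and convergence rates for functional linear regression. Ann. Statist. 35, 70–91.

Hoderlein, S., Klemelä, J., Mammen, E., 2010. Analyzing the random coefficient model nonparametrically. Econometric Theory 26, 804–837.

Hörmander, L., 1985. The Analysis of Linear Partial Differential Operators III. Springer.

Hsu, D., Kakade, S.M., Zhang, T., 2012. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. Electron. Commun. Probab. 17, no. 14.

Hu, L., Huang, T., You, J., 2020. Unified statistical inference for a novel nonlinear dynamic functional/longitudinal data model. arXiv:2007.01784.

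Kneip, A., Liebl, D., Otto, S., 2026. Combining concurrent and historical functional linear regression. arXiv:2608.19874.

Linton, O., Nielsen, J.P., 1995. A kernel method of estimating structured nonparametric regression based on marginal integration. Biometrika 82, 93–100.

Malfait, N., Ramsay, J.O., 2003. The historical functional linear model. Canad. J. Statist. 31, 115–128.

McLean, M.W., Hooker, G., Staicu, A.-M., Scheipl, F., Ruppert, D., 2014. Functional generalized additive models. J. Comput. Graph. Statist. 23, 249–269.

Müller, H.-G., Wu, Y., Yao, F., 2013. Continuously additive models for nonlinear functional regression. Biometrika 100, 607–622.

Quinto, E.T., 1993. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. SIAM J. Math. Anal. 24, 1215–1225.

Şentürk, D., Müller, H.-G., 2010. Functional varying coefficient models for longitudinal data. J. Amer. Statist. Assoc. 105, 1256–1264.

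Stefanov, P., Uhlmann, G., 2004. Stability estimates for the X-ray transform of tensor fields and boundary rigidity. Duke Math. J. 123, 445–467.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Wang, X., Ruppert, D., 2015. Optimal prediction in an additive functional model. Statist. Sinica 25, 567–589.

Zhang, X., Wang, J.-L., 2015. Varying-coefficient additive models for functional data. Biometrika 102, 15–32.

Zhang, X., Zhong, Q., Wang, J.-L., 2020. A new approach to varying-coefficient additive models with longitudinal covariates. Comput. Statist. Data Anal. 145, 106912.
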